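\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\e}{\epsilon}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzb}{\bar{\boldsymbol{z}}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\begin{frontmatter}

\title{A tight $\sqrt2-1$ bound for maximizing functions that are $k$-submodular on the independent sets of a matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

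\begin{abstract}
Niu, Liu, Zhou and Li gave a decreasing-threshold algorithm with ratio $\frac13-\e$ for non-monotone $k$-submodular maximization under a matroid constraint. Their proof uses $k$-submodularity only inside independent sets. We show that, for every $k\ge2$, the best ratio under this hypothesis is $\sqrt2-1$. Any larger constant requires exponentially many value queries, for both uniform and partition matroids, and is NP-hard for explicit functions on partition matroids. Conversely, for fixed $\e$, a deterministic algorithm attains $\sqrt2-1-\e$ with $O(nk\log 2r)$ value queries and $O(n\log 2r)$ independence queries, where $n$ is the number of elements and $r$ is the rank. For functions that are $k$-submodular on the whole domain, we prove that the same constant limits the threshold algorithm itself. No rule that draws each label independently from the marginal gains of the accepted element can beat $\sqrt2-1$, and a biased coin attains $\sqrt2-1-\e$.
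\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $E$ be a set of $n$ elements, and write $[k]=\{1,\dots,k\}$. Submodularity of a set function is the inequality $f(P)+f(Q)\ge f(P\cup Q)+f(P\cap Q)$. It has an analogue for problems in which each chosen element also receives one of $k$ labels. Let $(k+1)^E$ be the family of tuples $\bp=(P_1,\dots,P_k)$ of pairwise disjoint subsets of $E$. A function $f:(k+1)^E\to\mathbb R$ is \emph{$k$-submodular} when all $\bp,\bq$ satisfy
\begin{equation}\label{ksub}
f(\bp)+f(\bq)\ge f(\bp\sqcup\bq)+f(\bp\sqcap\bq).
\end{equation}
Here the $i$-th set of $\bp\sqcap\bq$ is $P_i\cap Q_i$, and the $i$-th set of $\bp\sqcup\bq$ is $(P_i\cup Q_i)\setminus\bigcup_{j\ne i}(P_j\cup Q_j)$.

The name is due to Huber and Kolmogorov~\cite{HK}. For unconstrained maximization, Ward and \v{Z}ivn\'y~\cite{WZ} obtained the ratio $\frac13$ deterministically. Iwata et al.~\cite{ITY} used random labels to reach $\frac12$ in general and $\frac{k}{2k-1}$ for monotone functions. They also showed that a constant above $\frac{k+1}{2k}$ needs exponentially many queries, and Chen~\cite{Chen} lowered this bound to $\frac{k}{2k-1}$.

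Under a total size constraint, Ohsaka and Yoshida~\cite{OY} proved that the greedy algorithm has ratio $\frac12$ for monotone functions. Nie et al.~\cite{Nie} accelerated it with the decreasing thresholds of Badanidiyuru and Vondr\'ak~\cite{BV}. Chen et al.~\cite{Top2} recently obtained a randomized $\frac12$-approximation without monotonicity.

Under a matroid constraint of rank $r$, the greedy algorithm has ratio $\frac12$ for monotone functions (Sakaue~\cite{Sakaue}) and $\frac13$ in general (Sun et al.~\cite{Sun}). Niu et al.~\cite{Niu} came within $\e$ of both ratios at cost $O(\frac{n(k\cdot EO+IO)}{\e}\log\frac r\e)$, where $EO$ and $IO$ are the costs of a value query and of an independence query. The non-monotone ratio has since been improved by slower, randomized algorithms. Chen et al.~\cite{Top2} reached $\sqrt2-1$ with $O(n^2k)$ queries by choosing at random between the two best labels. They also proved that their one-step inequalities give nothing better for any such choice. Continuous methods go further~\cite{Agg}, and Wang et al.~\cite{WWY} reached $0.48$. The hardness results that we know for this problem all stop at $\frac12$ or above.

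The starting point of this paper is a feature of the proof of Niu et al. Following~\cite{Sakaue}, it turns an optimal solution into the output by exchanges that keep every intermediate solution feasible. It therefore needs~\eqref{ksub} only when $\bp$ and $\bq$ are supported in a common independent set. We call such a function \emph{$k$-submodular on the independent sets}. This is a weaker requirement than $k$-submodularity. For instance, a sum of rewards minus pairwise penalties satisfies it as soon as the rewards of each element cover its penalties against any $r-1$ others, rather than against all $n-1$ others.

In the monotone case, the ratio $\frac12$ cannot be improved under this hypothesis. For partition matroids this is implicit in~\cite{ITY}, by reading the elements of a block as labels. Avdiukhin et al.~\cite{AYZ} gave a quadratic lower bound for set functions that are submodular on feasible sets. Restricting the hypothesis should not be confused with restricting the queries: for monotone submodular functions, queries at independent sets still give $1-1/\mathrm e-\e$~\cite{PA}.

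We settle the non-monotone case. Throughout, $k\ge2$ and $\rho=\sqrt2-1$.
\begin{itemize}
\item For functions that are $k$-submodular on the independent sets, every constant ratio above $\rho$ requires exponentially many value queries (Theorem~\ref{thm:oracle}). This holds for randomized algorithms, for uniform and for partition matroids, and with infeasible queries allowed. For explicit functions on partition matroids, such a ratio is NP-hard (Theorem~\ref{thm:np}).
\item For the same functions and every matroid, the ratio $\rho-\e$ is attained deterministically at cost $2^{O(\e^{-1}\log^2(1/\e))}\,n(k\cdot EO+IO)\log 2r$ (Theorem~\ref{thm:det}). With randomization, it is attained at the cost of the algorithm of Niu et al.\ by changing only the choice of label (Theorem~\ref{thm:coin}).
\item Even for functions that are $k$-submodular everywhere, the algorithm of Niu et al.\ cannot beat $\rho$ with any rule that draws labels independently from the marginal gains of the accepted element (Theorem~\ref{thm:rule}).
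\item Under a total size constraint $B$, the ratio $\frac12$ of~\cite{Top2} requires exponentially many queries if $k$-submodularity is assumed only up to size $\lambda B$, for any fixed $1\le\lambda<\frac54$ (Corollary~\ref{cor:horizon}).
\end{itemize}
The lower bounds against arbitrary algorithms concern the larger class of functions, so they are consistent with the ratio $0.48$. They show that every analysis of a polynomial-query algorithm that beats $\rho$ must use~\eqref{ksub} at infeasible solutions.

Several of our tools are borrowed. The trade-off between two labels that produces $\sqrt2$, and the backward induction in Section~\ref{sec:det}, follow Chen et al.~\cite{Top2}. Hiding a random optimal set is the method of~\cite{FMV,Von,ITY}, and our reduction is in the style of Feige~\cite{Feige}. Growing several disjoint solutions at once in order to avoid sampling is an idea taken from Buchbinder and Feldman~\cite{BF}.

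Section~\ref{sec:pre} fixes notation. Section~\ref{sec:rule} studies the threshold algorithm, and Section~\ref{sec:lb} proves the lower bounds against arbitrary algorithms. Section~\ref{sec:det} contains the deterministic algorithm and the corollaries, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We identify $\bp\in(k+1)^E$ with a vector in $\{0,1,\dots,k\}^E$, where $\bp(e)=i$ for $e\in P_i$ and $\bp(e)=0$ outside $\supp(\bp)=\bigcup_iP_i$. Vectors are added only when their supports are disjoint. The unit vector of $e$ is $\one_e$, and $\bp\preceq\bq$ means that $P_i\subseteq Q_i$ for all $i$. For $e\notin\supp(\bp)$, the \emph{marginal gain} of label $i$ is
\[
\Delta_{e,i}f(\bp)=f(\bp+i\one_e)-f(\bp).
\]
The \emph{successor} of a label $i$ is $i+1$ if $i<k$, and $1$ if $i=k$. We write $x_+=\max\{x,0\}$, and we often use $1/\rho=1+\sqrt2$ and $1-\rho=\sqrt2\rho$.

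\begin{lemma}[\cite{WZ}]\label{lem:WZ}
A function is $k$-submodular if and only if it has both of the following properties.
\begin{itemize}
\item Orthant submodularity: $\Delta_{e,i}f(\bp)\ge\Delta_{e,i}f(\bq)$ for $\bp\preceq\bq$, $e\notin\supp(\bq)$ and $i\in[k]$.
\item Pairwise monotonicity: $\Delta_{e,i}f(\bq)+\Delta_{e,j}f(\bq)\ge0$ for $e\notin\supp(\bq)$ and $i\ne j$.
\end{itemize}
\end{lemma}

Let $(E,\F)$ be a matroid of rank $r\ge1$. We assume that it has no loops, since these can be removed with $n$ independence queries. In a \emph{partition matroid}, $E$ is divided into blocks, and a set is independent when it has at most one element in each block. A solution $\bp$ is \emph{feasible} if $\supp(\bp)\in\F$. We assume $f(\zero)=0$ and consider the problem
\[
\OPT=\max\{f(\bp):\supp(\bp)\in\F\}.
\]
The ratio of a randomized algorithm refers to the expected value of its output.

\begin{definition}
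For $I\subseteq E$, the function $f$ is $k$-submodular on $I$ if its restriction to $(k+1)^I$ is $k$-submodular. It is $k$-submodular on $\F$ if it is $k$-submodular on every $I\in\F$.
\end{definition}

Thus $f$ is $k$-submodular on $\F$ exactly when the two properties of Lemma~\ref{lem:WZ} hold whenever $\supp(\bq)\cup\{e\}\in\F$. In that case, all feasible $\bp\preceq\bq$ satisfy
\begin{equation}\label{sum}
f(\bq)-f(\bp)\le\sum_{e\in\supp(\bq)\setminus\supp(\bp)}\Delta_{e,\bq(e)}f(\bp).
\end{equation}
Moreover, an element that can be added feasibly has a label of nonnegative gain. Hence some optimal solution is supported on a basis.

For a partition matroid, the definition includes every instance of~\eqref{ksub} whose four arguments are feasible. Indeed, if feasible $\bp$ and $\bq$ use different elements of one block, then both elements remain in $\bp\sqcup\bq$, which is therefore infeasible.

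We also need a form of the partition exchange property of Greene and Magnanti~\cite{GM}.

\begin{lemma}\label{lem:exch}
Let $O$ and $T$ be independent sets of a matroid, and let $T_1,\dots,T_\ell$ partition $T$. There is a partition $O_1,\dots,O_\ell$ of $O$ such that, for each $s$, the sets $O\setminus O_s$ and $T_s$ are disjoint and have an independent union. Parts may be empty.
\end{lemma}

\begin{proof}
By the matroid union theorem~\cite[Chapter~42]{Sch}, matroids on $O$ with rank functions $r_1,\dots,r_\ell$ have pairwise disjoint bases if and only if $\sum_s(r_s(O)-r_s(O\setminus W))\le|W|$ for all $W\subseteq O$.

Let $\rk$ be the given rank function. Let $\mathcal M_s$ be the matroid on $O$ with rank function $W\mapsto\rk(W\cup T_s)-|T_s|$, and let $r_s$ be the rank function of its dual. Since $\rk(W)=|W|$,
\[
r_s(O)-r_s(O\setminus W)=|T_s|-\big(\rk(W\cup T_s)-\rk(W)\big).
\]
By submodularity of $\rk$, the sum over $s$ is at most $|T|-\rk(W\cup T)+\rk(W)\le|W|$. So the duals have disjoint bases. Enlarge these to a partition $O_1,\dots,O_\ell$ of $O$. Then $O\setminus O_s$ is independent in $\mathcal M_s$, which is the assertion.
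\end{proof}

The last tool is the hardness of Label Cover.

\begin{lemma}[\cite{ALMSS,Raz}; see~\cite{Feige} for regularity]\label{lem:LC}
For every $\eta>0$ there are finite sets $\Sigma,\Sigma'$ and an integer $D$ for which the following problem is NP-hard. The input is a simple bipartite graph with sides $U,V$, in which every $v\in V$ has degree $D$, and a map $\phi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. An assignment of $\sigma_u\in\Sigma$ and $\tau_v\in\Sigma'$ satisfies $uv$ if $\phi_{uv}(\sigma_u)=\tau_v$. One must distinguish instances in which some assignment satisfies all edges from those in which none satisfies more than an $\eta$ fraction.
\end{lemma}

\section{The Decreasing-Threshold Algorithm with a Label Rule}\label{sec:rule}

We first analyze the algorithm of~\cite{Niu} with a modified choice of label. We then construct an example showing that no label rule does better.

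\subsection{The algorithm and its approximation guarantee}

A \emph{label rule} assigns a probability distribution on $[k]$ to each pair consisting of a vector in $\mathbb R^k$ and an integer. It may depend on $\e$ and on the matroid, but it sees $f$ only through its arguments. Algorithm~\ref{alg1} draws every label from the rule with fresh randomness.

The rule of Niu et al.\ takes a label of largest gain. The randomized rules of~\cite{WZ,ITY,Top2} are also label rules. The \emph{coin rule} takes the first label of largest gain with probability $1/\sqrt2$, and its successor otherwise.

\begin{algorithm}[ht]
\caption{Decreasing thresholds with a label rule}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE A function $f$, a matroid $(E,\F)$ of rank $r$, $\e\in(0,1)$, a label rule.
\STATE $\bp\gets\zero$, \ $d\gets\max_{e,i}f(i\one_e)$, \ $w\gets d$
\WHILE{$w>(1-\e)\e d/(2r)$}
\FOR{$e\in E\setminus\supp(\bp)$, in any order}
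\IF{$\supp(\bp)\cup\{e\}\in\F$ and $\max_i\Delta_{e,i}f(\bp)\ge w$}
\STATE draw $\bp(e)$ from the rule applied to $(\Delta_{e,i}f(\bp))_{i\in[k]}$ and $|\supp(\bp)|$
\ENDIF
\ENDFOR
\STATE $w\gets(1-\e)w$
\ENDWHILE
\RETURN $\bp$
\end{algorithmic}
\end{algorithm}

Let $f$ be $k$-submodular on $\F$. Then $0\le d\le\OPT\le rd$, so we may assume $d>0$. We call one execution of the \textbf{for} loop a \emph{pass}. Let $(e_1,i_1),\dots,(e_t,i_t)$ be the accepted elements with their labels. Let $\bp^j$ consist of the first $j$ of them, and put $y_j=\max_i\Delta_{e_j,i}f(\bp^{j-1})$.

As in~\cite{Sakaue,Niu}, we construct solutions $\bo^j\succeq\bp^j$ supported on bases, starting with an optimal $\bo^0$. If $e_j\in\supp(\bo^{j-1})$, let $o_j=e_j$. Otherwise $\supp(\bo^{j-1})\cup\{e_j\}$ contains a unique circuit, and we take $o_j$ in this circuit outside the independent set $\supp(\bp^{j-1})\cup\{e_j\}$. Delete $o_j$ from $\bo^{j-1}$ to obtain $\bh^j$, and put $\bo^j=\bh^j+i_j\one_{e_j}$. Note that $\bh^j$ is determined before $i_j$ is drawn.

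\begin{claim}\label{cl:step}
For every label rule and every $j\in[t]$,
\[
f(\bo^{j-1})-f(\bo^j)\le\frac{y_j}{1-\e}-\Delta_{e_j,i_j}f(\bh^j).
\]
Moreover, $f(\bo^t)\le f(\bp^t)+\frac\e2\OPT$.
\end{claim}

\begin{proof}
Suppose that $e_j$ is accepted at threshold $w\le y_j$. In the first pass, all gains of $o_j$ at $\zero$ are at most $d=w$. In a later pass, $o_j$ could have been added feasibly during the preceding pass, so its gains were then below $w/(1-\e)$. In both cases, orthant submodularity on $\supp(\bo^{j-1})$ gives $f(\bo^{j-1})-f(\bh^j)\le y_j/(1-\e)$. This proves the first inequality.

The last threshold is at most $\e d/(2r)$, and every element of $\supp(\bo^t)\setminus\supp(\bp^t)$ failed to reach it. The second inequality follows from orthant submodularity and~\eqref{sum}.
\end{proof}

For the rule of Niu et al., the term $-\Delta_{e_j,i_j}f(\bh^j)$ is at most $y_j$, and it is at most $0$ in the monotone case. Summing over $j$ recovers their ratios $\frac13-\e$ and $\frac12-\e$ under our weaker hypothesis.

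\begin{theorem}\label{thm:coin}
If $f$ is $k$-submodular on $\F$, then Algorithm~\ref{alg1} with the coin rule has ratio at least $\rho-\e$ and cost $O(\frac{n(k\cdot EO+IO)}{\e}\log\frac{2r}{\e})$.
\end{theorem}

\begin{proof}
Condition on the run up to the drawing of $i_j$. Let $i$ be the best label, let $i'$ be its successor, and put $y'=\Delta_{e_j,i'}f(\bp^{j-1})\ge-y_j$. The expected gain of this step is
\[
G=\frac{y_j+\rho y'}{\sqrt2}\ge\rho y_j .
\]
Pairwise monotonicity and orthant submodularity on $\supp(\bo^j)$ give
\[
\frac{\Delta_{e_j,i}f(\bh^j)+\rho\,\Delta_{e_j,i'}f(\bh^j)}{\sqrt2}\ge-\rho\,\Delta_{e_j,i'}f(\bh^j)\ge-\rho y'.
\]
By Claim~\ref{cl:step}, the conditional expectation of $f(\bo^{j-1})-f(\bo^j)$ is at most
\[
\frac{y_j}{1-\e}+\rho y'=\sqrt2\,G+\frac{\e y_j}{1-\e}\le\Big(\frac1{\rho(1-\e)}-1\Big)G .
\]
Sum over $j\in[r]$, counting both sides as zero for $j>t$, and use the second part of Claim~\ref{cl:step}. We obtain
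\[
\mathbb E f(\bp^t)\ge\rho(1-\e)(1-\tfrac\e2)\OPT\ge(\rho-\e)\OPT .
\]
There are $O(\frac1\e\log\frac{2r}\e)$ passes, each of cost $O(n(k\cdot EO+IO))$.
\end{proof}

\subsection{A $k$-submodular example for every label rule}

Fix $\e$, a label rule and $0<\eta\le\frac1{25}$. The example has $J=\lceil\sqrt2/\eta\rceil$ stages. In each stage the algorithm accepts decoys. Giving a decoy label $1$ earns more, but it lowers the gains of the optimal elements of the next stage. We balance these effects so that every mixture of labels has the same ratio.

Choose an integer $K$ with $(1-\e)^K\le\frac13$, and put $w_j=(1-\e)^{K(j-1)}$. For an integer $N$, let $N_j=\lfloor N/w_j\rfloor$ and $\mu_j=N/N_j$. Then $\mu_1=1$, and $\mu_j\to w_j$ as $N\to\infty$. Fix $N\ge J/\eta^3$ so large that
\begin{equation}\label{mu}
w_j\le\mu_j<\min\Big\{\frac{w_j}{1-\e},\frac{w_j}{1-\eta}\Big\}\qquad(j\in[J]).
\end{equation}
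Stage $j$ consists of $N_j$ blocks of a partition matroid. Each block has two elements, one in a set $A_j$ of decoys and one in a set $O_j$.

Apply the rule to the vector $(\mu_j,\rho\mu_j,\dots,\rho\mu_j)$ and to each integer $N_1+\dots+N_{j-1}+s$ with $0\le s<N_j$. Let $\pi_j$ be the average of the resulting $N_j$ probabilities of label $1$.

For a solution $\bp$, let $b_j$ and $b'_j$ be the fractions of $A_j$ with label $1$ and with a label in $\{2,\dots,k\}$, respectively. Define $a_j$ and $a'_j$ in the same way for $O_j$. With $\pi_0=b_0=a_{J+1}=0$, set
\[
f(\bp)=N\sum_{j=1}^J\Big[b_j+\rho b'_j+a_j\big(1-2\eta+\sqrt2(\pi_{j-1}-b_{j-1})\big)+\tfrac12a'_j\Big].
\]

\begin{claim}\label{cl:global}
The function $f$ is nonnegative and $k$-submodular on all of $E$.
\end{claim}

\begin{proof}
The marginal gains are as follows.
\[
\begin{array}{c|c|c}
 & \text{label }1 & \text{labels }2,\dots,k\\ \hline
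e\in A_j & \mu_j(1-\sqrt2\,a_{j+1}) & \rho\mu_j\\
e\in O_j & \mu_j\big(1-2\eta+\sqrt2(\pi_{j-1}-b_{j-1})\big) & \mu_j/2
\end{array}
\]
None of them increases as $\bp$ grows. Pairwise monotonicity follows from $1-\sqrt2+\rho=0$ and $\frac32-2\eta-\sqrt2>0$, so Lemma~\ref{lem:WZ} applies. Nonnegativity follows from
\[
b_{j-1}+a_j(1-2\eta-\sqrt2\,b_{j-1})\ge a_jb_{j-1}(2-2\eta-\sqrt2)\ge0.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:run}
With probability at least $1-\eta$, the output has support $\bigcup_jA_j$ and satisfies $|b_j-\pi_j|\le\eta/\sqrt2$ for all $j$.
\end{claim}

\begin{proof}
By the table and~\eqref{mu}, every gain in a stage $j\ge2$ is at most $(1+\sqrt2)\mu_j<3w_j\le w_{j-1}$. Hence $d=1$, and nothing in stage $j$ is accepted at a threshold $w\ge w_{j-1}$. Since $w_J\ge1/N_J\ge1/r$, every $w_j$ occurs as a threshold.

We argue by induction on $j$. Suppose that, after the pass with threshold $w_{j-1}$, the support is $A_1\cup\dots\cup A_{j-1}$ and $|b_{j-1}-\pi_{j-1}|\le\eta/\sqrt2$. For $j=1$ we take the initial state instead. All blocks of the earlier stages are full. Every gain in $O_j$ is now at most $(1-\eta)\mu_j<w_j$. As long as $w\ge w_j$, each remaining element of $A_j$ has the gain vector $(\mu_j,\rho\mu_j,\dots,\rho\mu_j)$.

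By~\eqref{mu}, nothing more is accepted until the threshold equals $w_j$. That pass accepts exactly $A_j$, whatever the order of the scan. Its successive labels are independent, so $b_j$ has mean $\pi_j$ and variance at most $1/(4N)$. By Chebyshev's inequality, $|b_j-\pi_j|>\eta/\sqrt2$ has probability at most $1/(2\eta^2N)\le\eta/J$. Summing over the stages proves the claim.
\end{proof}

\begin{theorem}\label{thm:rule}
For every $k\ge2$, $\e\in(0,1)$, $\delta>0$ and every label rule, there are a nonnegative $k$-submodular function and a partition matroid with blocks of size two on which Algorithm~\ref{alg1} has ratio at most $\rho+\delta$, regardless of the order of its scans.
\end{theorem}

\begin{proof}
Let $S=\sum_{j=1}^J(1+\sqrt2\pi_j)\ge J$. In the event of Claim~\ref{cl:run}, the output has value
\[
N\sum_j\big(b_j+\rho(1-b_j)\big)=\rho N\sum_j(1+\sqrt2\,b_j)\le\rho(1+\eta)NS .
\]
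Giving label $1$ to all of $\bigcup_jO_j$ shows that
\[
\OPT\ge N(S-2\eta J-\sqrt2)\ge(1-3\eta)NS .
\]
The ratio is therefore at most $\rho\frac{1+\eta}{1-3\eta}+\eta\le\rho+3\eta$. Take $\eta\le\delta/3$.
\end{proof}

\section{Lower Bounds for Arbitrary Algorithms}\label{sec:lb}

The previous example is tailored to one algorithm. We now construct functions that are $k$-submodular on $\F$ and hard for all algorithms. Elements with label $1$ penalize one another unless they belong to a hidden optimal set. The other labels earn just enough to preserve pairwise monotonicity on small supports.

\subsection{The hard functions}

Fix $0<\delta\le\frac1{10}$, $\frac1{\sqrt2}\le\alpha\le1$ and $\beta\ge0$, and put $\lambda=\alpha+\beta$. Let $O\subseteq E$ with $|O|\le r$. For $\bp\in(k+1)^E$, write
\[
a=|P_1|,\qquad c=|P_2|+\dots+|P_k|,\qquad z=|P_1\cap O|-\delta a-\delta r,
\]
and define
\begin{equation}\label{hard}
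f_O(\bp)=(\alpha+\delta)ra-\frac{a^2}2+\frac{(z_+)^2}2+\int_0^c(\beta r-s)_+\,ds .
\end{equation}
We have $f_O(\zero)=0$, and $f_O(\bp)\ge0$ when $|\supp(\bp)|\le r$. We say that $\bp$ \emph{reveals} $O$ if $z>0$. If it does not, then $f_O(\bp)=f_\emptyset(\bp)$.

\begin{claim}\label{cl:hard}
The function $f_O$ is orthant submodular on the whole domain. It is $k$-submodular on every set of at most $\lambda r$ elements.
\end{claim}

\begin{proof}
Put $x=|P_1\cap O|$ and $x'=|P_1\setminus O|$, so that $z=(1-\delta)x-\delta x'-\delta r$. The first three terms of~\eqref{hard} form a continuously differentiable function $\Phi(x,x')$ on $[0,r]\times[0,\infty)$, with
\begin{align*}
\partial_x\Phi&=(\alpha+\delta)r-x-x'+(1-\delta)z_+,\\
\partial_{x'}\Phi&=(\alpha+\delta)r-x-x'-\delta z_+ .
\end{align*}
Since $z_+$ is $1$-Lipschitz in each variable, both derivatives are nonincreasing in both variables. A gain of label $1$ is the integral of one of them over a unit segment, so it does not increase as $\bp$ grows. The gain of any other label is $\int_c^{c+1}(\beta r-s)_+\,ds$, which does not increase either. This proves orthant submodularity.

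As $z_+\le r$, both derivatives are at least $\alpha r-x-x'$. Therefore
\begin{equation}\label{gains}
\Delta_{e,1}f_O(\bp)\ge\alpha r-a-\tfrac12,\qquad
\Delta_{e,i}f_O(\bp)\ge(\beta r-c-\tfrac12)_+\quad(i\ge2).
\end{equation}
Two labels other than $1$ thus have a nonnegative total gain. Label $1$ and another label have total gain at least $\lambda r-(a+c+1)$. This is nonnegative when $|\supp(\bp)\cup\{e\}|\le\lambda r$, and Lemma~\ref{lem:WZ} completes the proof.
\end{proof}

For a given $\lambda\in[1,\frac54]$ we now choose
\[
\alpha=\tfrac12\sqrt{\lambda^2+2\lambda-1},\qquad\beta=\lambda-\alpha,
\]
and we put
\[
\psi(\lambda)=2\alpha-\lambda=\sqrt{\lambda^2+2\lambda-1}-\lambda .
\]
Then $\frac1{\sqrt2}\le\alpha\le\frac78$. The function $\psi$ is strictly increasing, with $\psi(1)=\rho$ and $\psi(\frac54)=\frac12$.

\begin{claim}\label{cl:gap}
Let $|O|=r$. If $|\supp(\bp)|\le r$ and $\bp$ does not reveal $O$, then
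\[
f_O(\bp)\le(\psi(\lambda)+3\delta)\,f_O(O,\emptyset,\dots,\emptyset).
\]
\end{claim}

\begin{proof}
Put $\nu=(\lambda-1)/2$, $u=a/r$ and $v=c/r$. Adding the nonnegative quantity $\nu(1-u-v)$ gives
\begin{align*}
\frac{f_O(\bp)}{r^2}
&\le\delta+\nu+\Big((\alpha-\nu)u-\frac{u^2}2\Big)+\int_0^v\big((\beta-s)_+-\nu\big)\,ds\\
&\le\delta+\nu+\frac{(\alpha-\nu)^2+(\beta-\nu)^2}2\\
&=\delta+\alpha^2-\alpha\lambda+\frac{\lambda^2}2-\nu^2
=\delta+\alpha\psi(\lambda).
\end{align*}
The last step uses $\lambda^2/2-\nu^2=\alpha^2$. On the other hand,
\[
\frac{f_O(O,\emptyset,\dots,\emptyset)}{r^2}=\alpha+\delta-\frac12+\frac{(1-2\delta)^2}2\ge\alpha-\delta .
\]
The quotient of the two bounds is $\psi(\lambda)+\delta\frac{1+\psi(\lambda)}{\alpha-\delta}\le\psi(\lambda)+3\delta$.
\end{proof}

\subsection{Proof of the query lower bound}

Let $E$ consist of $r$ blocks of size $m\ge3/\delta^2$, so that $n=mr$. Form $O$ by choosing one element from each block, uniformly and independently.

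\begin{claim}\label{cl:hide}
A fixed $\bp\in(k+1)^E$ reveals $O$ with probability at most $(3/(\delta^2m))^{\delta r}$.
\end{claim}

\begin{proof}
Let $t=\lceil\delta r\rceil$. If $z>0$, then $a<r/\delta$ and $|P_1\cap O|\ge t$. A given set of $t$ elements lies in $O$ with probability at most $m^{-t}$. For $a<r/\delta$, the probability in question is thus at most
\[
\binom at m^{-t}\le\Big(\frac{3a}{tm}\Big)^t\le\Big(\frac3{\delta^2m}\Big)^{\delta r}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:oracle}
Let $k\ge2$, $1\le\lambda\le\frac54$, $0<\delta\le\frac1{10}$, and $n=mr$ with an integer $m\ge3/\delta^2$. Let $\F$ be either the uniform matroid of rank $r$ or the partition matroid with $r$ blocks of size $m$. Consider the functions that are orthant submodular everywhere, nonnegative on feasible solutions, and $k$-submodular on every set of at most $\lambda r$ elements.

Suppose that a randomized algorithm has ratio greater than $\psi(\lambda)+4\delta$ on these functions and makes at most $Q$ value queries, feasible or not. Then
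\[
Q+1>\delta\Big(\frac{\delta^2n}{3r}\Big)^{\delta r}.
\]
In particular, for functions that are $k$-submodular on $\F$, every constant ratio above $\sqrt2-1$ requires $2^{\Omega(n)}$ queries in the worst case.
\end{theorem}

\begin{proof}
By Claim~\ref{cl:hard}, $f_\emptyset$ and all the $f_O$ belong to the stated class. The random set $O$ is a basis of either matroid. By symmetry, the optimum $\OPT$ of $f_O$ does not depend on $O$.

Fix the random bits of the algorithm and run it on $f_\emptyset$. Its queries and its output are at most $Q+1$ solutions that do not depend on $O$. If none of them reveals $O$, then the run on $f_O$ receives the same answers and returns the same output. By Claim~\ref{cl:gap}, this output has value at most $(\psi(\lambda)+3\delta)\OPT$. In all other cases the output has value at most $\OPT$.

Average over $O$ and over the random bits. By Claim~\ref{cl:hide}, for some $O$ the ratio on $f_O$ is at most
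\[
\psi(\lambda)+3\delta+(Q+1)\Big(\frac3{\delta^2m}\Big)^{\delta r}.
\]
This gives the bound on $Q$. For the last assertion, take $\lambda=1$, a sufficiently small $\delta$, and $m=\lceil6/\delta^2\rceil$. Then $Q+1>\delta2^{\delta n/m}$.
\end{proof}

The theorem is also informative for small ranks. Fix $r\ge20$, and take $\lambda=1$ and $\delta=2/r$. As $n$ grows, a ratio above $\rho+8/r$ needs $\Omega(n^2)$ queries, so it is out of reach of nearly linear algorithms.

\subsection{NP-hardness for explicit functions}

The hidden set can be replaced by a satisfying assignment of a Label Cover instance.

\begin{theorem}\label{thm:np}
Fix $k\ge2$ and $\delta>0$. It is NP-hard to approximate $\OPT$ within $\rho+\delta$ when $\F$ is a partition matroid and $f$ is $k$-submodular on $\F$. This holds even if $f$ is nonnegative on feasible solutions and is given as a sum of tabulated functions, each depending on a bounded number of elements.
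\end{theorem}

\begin{proof}
At $\alpha=1/\sqrt2$ we have $(\alpha^2+(1-\alpha)^2)/(2\alpha)=\rho$. We may therefore choose a rational $\alpha\in(\frac12,1)$ and $\eta>0$ with
\begin{equation}\label{alpha}
\frac{\alpha^2+(1-\alpha)^2+\eta}{2\alpha}<\rho+\delta .
\end{equation}
Take an instance from Lemma~\ref{lem:LC}. Let $E=U\times\Sigma$, with blocks $\{u\}\times\Sigma$.

For $v\in V$ and a solution $\bp$, consider only the elements $(u,\sigma)$ with $u$ adjacent to $v$. Let $a_v$ count those with label $1$, and let $c_v$ count those with a label in $\{2,\dots,k\}$. Let $a_{v,\tau}$ count those with label $1$ and $\phi_{uv}(\sigma)=\tau$. Define $f=\sum_vf_v$, where
\[
f_v(\bp)=\alpha Da_v-\frac{a_v^2}2+\frac12\sum_{\tau\in\Sigma'}a_{v,\tau}^2+\int_0^{c_v}\big((1-\alpha)D-s\big)_+\,ds .
\]
Each $f_v$ takes rational values and depends on $D|\Sigma|$ elements, so the reduction takes polynomial time. A feasible solution has $a_v+c_v\le D$, and hence $f_v\ge0$.

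Giving label $1$ to an element with image $\tau$ changes $f_v$ by $\alpha D-(a_v-a_{v,\tau})$. Any other label changes it by $\int_{c_v}^{c_v+1}((1-\alpha)D-s)_+\,ds$, which is at least $((1-\alpha)D-c_v-\frac12)_+$. Neither gain increases as $\bp$ grows. If the addition is feasible, then $a_v+c_v\le D-1$, so the two gains have a positive sum. Thus $f$ is $k$-submodular on $\F$.

If some assignment satisfies all edges, give label $1$ to every $(u,\sigma_u)$. Then $a_v=a_{v,\tau_v}=D$ for each $v$, and $\OPT\ge\alpha D^2|V|$.

Suppose instead that no assignment satisfies more than $\eta D|V|$ edges, and let $\bp$ be feasible. Assign to $u$ the symbol $\sigma$ with $(u,\sigma)\in P_1$ if there is one, and an arbitrary symbol otherwise. Assign to $v$ a symbol that maximizes $a_{v,\tau}$. This shows that $\sum_v\max_\tau a_{v,\tau}\le\eta D|V|$. Since
\[
f_v(\bp)\le\frac{\alpha^2D^2}2+\frac D2\max_\tau a_{v,\tau}+\frac{(1-\alpha)^2D^2}2,
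\]
we obtain $\OPT\le\frac12(\alpha^2+(1-\alpha)^2+\eta)D^2|V|$. By~\eqref{alpha}, a $(\rho+\delta)$-approximation separates the two cases.
\end{proof}

\section{Attaining the Bound Deterministically}\label{sec:det}

The algorithm of Niu et al.\ needs no randomness. We show that the optimal ratio can be approached without it as well. Throughout the analysis, $f$ is $k$-submodular on $\F$.

\subsection{A deterministic fast algorithm}

The coin rule makes one random choice for each element. We instead make one choice for a whole group of elements, so that all outcomes can be enumerated. For a solution $\bz$, let $\bzb$ be obtained by replacing each nonzero label by its successor.

Algorithm~\ref{alg2} extends a feasible solution $\bp$ in $\ell$ disjoint ways at once. It returns $2\ell$ feasible solutions, called the \emph{children} of $\bp$.

\begin{algorithm}[ht]
\caption{The children of a feasible solution $\bp$}\label{alg2}
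\begin{algorithmic}[1]
\STATE $\bz_1,\dots,\bz_\ell\gets\zero$, \ $S\gets\supp(\bp)$
\STATE $d\gets\max\big(\{0\}\cup\{\Delta_{e,i}f(\bp):e\notin S,\ S\cup\{e\}\in\F,\ i\in[k]\}\big)$, \ $w\gets d$
\WHILE{$w>(1-\frac1\ell)d/(\ell r)$}
\FOR{$e\in E\setminus S$}
\IF{$S\cup\{e\}\in\F$ and $\Delta_{e,i}f(\bp+\bz_s)\ge w$ for some $s\in[\ell]$, $i\in[k]$}
\STATE for the first such pair $(s,i)$, set $\bz_s(e)\gets i$ and $S\gets S\cup\{e\}$
\ENDIF
\ENDFOR
\STATE $w\gets(1-\frac1\ell)w$
\ENDWHILE
\RETURN $\bp+\bz_s$ and $\bp+\bzb_s$ for all $s\in[\ell]$
\end{algorithmic}
\end{algorithm}

Given $\e\in(0,\frac12)$, the full algorithm sets $\ell=\lceil3/\e\rceil$ and $H=\lceil\ell\ln\ell\rceil$. Starting from $\zero$, it generates children for $H$ generations. It returns the best solution in the resulting tree.

\subsection{Proof of the ratio and of the query bound}

For a feasible $\bp$, let
\[
R(\bp)=\max\{f(\bq)-f(\bp):\bq\succeq\bp,\ \bq\text{ feasible}\}\ge0 .
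\]
Fix one call of Algorithm~\ref{alg2}, and write $R=R(\bp)$ and $g(\bz)=f(\bp+\bz)-f(\bp)$. We work in the matroid obtained by contracting $\supp(\bp)$. The function $g$ is $k$-submodular on its independent sets.

Let $\bo$ be feasible in this matroid with $g(\bo)=R$, and put $O=\supp(\bo)$. Let $\bz_1,\dots,\bz_\ell$ have their final values, and put
\[
X=\sum_sg(\bz_s),\qquad Y=\sum_sg(\bzb_s).
\]
Thus $X\ge0$ is the sum of the gains of all accepted elements.

Apply Lemma~\ref{lem:exch} with $T_s=\supp(\bz_s)$, and let $\bh_s$ be the restriction of $\bo$ to $O\setminus O_s$. Both $\bh_s+\bz_s$ and $\bh_s+\bzb_s$ are feasible. Define
\[
u_s=g(\bh_s+\bz_s)-g(\bh_s),\qquad\bar u_s=g(\bh_s+\bzb_s)-g(\bh_s).
\]
Each of the operations $\sqcup$ and $\sqcap$, applied to $\bh_s+\bz_s$ and $\bh_s+\bzb_s$, gives $\bh_s$. Inequality~\eqref{ksub} for this pair, and for the pair $\bh_s,\bzb_s$, yields
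\begin{equation}\label{block}
u_s+\bar u_s\ge0,\qquad\bar u_s\le g(\bzb_s).
\end{equation}
By orthant submodularity on $O$, the loss $g(\bo)-g(\bh_s)$ is at most the gain from adding $O_s$ to $O_1\cup\dots\cup O_{s-1}$, with all labels as in $\bo$. These gains sum to $R$. Hence
\begin{equation}\label{avg}
\frac1\ell\sum_sg(\bh_s)\ge\Big(1-\frac1\ell\Big)R .
\end{equation}

\begin{claim}\label{cl:split}
If $X+Y\le2R$, then $X\ge(1-\frac5\ell)R$.
\end{claim}

\begin{proof}
We have $d\le R\le rd$, so we may assume $d>0$. For $e\in O$, let
\[
M_e=\max\big(\{0\}\cup\{\Delta_{e,\bo(e)}g(\bz_s):s\in[\ell],\ e\notin O_s\}\big)\le d .
\]
By~\eqref{sum} and~\eqref{block}, every $s$ satisfies
\[
\sum_{e\in O}M_e\ge g(\bh_s+\bz_s)-g(\bz_s)\ge g(\bh_s)-g(\bzb_s)-g(\bz_s).
\]
Averaging over $s$ and using~\eqref{avg} and the hypothesis gives $\sum_eM_e\ge(1-\frac3\ell)R$.

For an upper bound, let $w_0\le d/(\ell r)$ be the last threshold used, and let $x\in[w_0,d]$. The largest threshold $w\le x$ satisfies $w\ge(1-\frac1\ell)x$. Let $T^w$ be the set of elements accepted up to the end of its pass.

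Every $e\in O$ with $M_e\ge x$ lies in the span of $T^w$. Otherwise $e$ would have passed the independence test in that pass. For an index $s$ attaining $M_e$, its gain at that time would have been at least $M_e\ge w$, by orthant submodularity on the independent set $T_s\cup\{e\}$. So $e$ would have been accepted, a contradiction.

Since $O$ is independent, at most $|T^w|$ of its elements have $M_e\ge x$. Every element of $T^w$ was accepted with gain at least $(1-\frac1\ell)x$. Integrating over $x$ gives
\[
\sum_{e\in O}M_e\le rw_0+\frac X{1-1/\ell}\le\frac R\ell+\frac X{1-1/\ell}.
\]
Hence $X\ge(1-\frac1\ell)(1-\frac4\ell)R\ge(1-\frac5\ell)R$.
\end{proof}

\begin{claim}\label{cl:child}
Let $\gamma=\rho(1-\frac5\ell)$. For every $\kappa\in[0,\rho]$, some child $\bq$ of $\bp$ satisfies
\[
f(\bq)+\kappa R(\bq)\ge f(\bp)+\Big(\big(1-\tfrac1\ell\big)\kappa+\frac\gamma\ell\Big)R(\bp).
\]
\end{claim}

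\begin{proof}
Let $\theta\in[\frac12,1]$. Choose $s$ uniformly. Let $\bq=\bp+\bz_s$ with probability $\theta$, and $\bq=\bp+\bzb_s$ otherwise. Either child can be extended by $\bh_s$, so
\begin{align*}
R(\bp+\bz_s)&\ge g(\bh_s)+u_s-g(\bz_s),\\
R(\bp+\bzb_s)&\ge g(\bh_s)+\bar u_s-g(\bzb_s).
\end{align*}
By~\eqref{block}, $\theta u_s+(1-\theta)\bar u_s\ge-(2\theta-1)g(\bzb_s)$. Together with~\eqref{avg}, this gives
\[
\mathbb E\big[f(\bq)+\kappa R(\bq)\big]-f(\bp)\ge\Big(1-\frac1\ell\Big)\kappa R+\frac{\theta(1-\kappa)X+(1-\theta-\theta\kappa)Y}{\ell}.
\]
It suffices to make the last numerator at least $\gamma R$.

\textbf{Case 1}: $X+Y>2R$. Take $\theta=\frac12$. The numerator equals $\frac12(1-\kappa)(X+Y)$, which is at least $(1-\rho)R\ge\gamma R$.

\textbf{Case 2}: $X+Y\le2R$. Take $\theta=\frac1{1+\kappa}$. The numerator equals $\frac{1-\kappa}{1+\kappa}X$, which is at least $\frac{1-\rho}{1+\rho}X=\rho X$. By Claim~\ref{cl:split}, $\rho X\ge\gamma R$.
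\end{proof}

\begin{theorem}\label{thm:det}
Let $k\ge2$ and $\e\in(0,\frac12)$. For every matroid $(E,\F)$ and every $f$ that is $k$-submodular on $\F$, the deterministic algorithm above returns a $(\sqrt2-1-\e)$-approximate solution. It evaluates $f$ only at feasible solutions, and its cost is
\[
2^{O(\e^{-1}\log^2(1/\e))}\;n(k\cdot EO+IO)\log 2r .
\]
\end{theorem}

\begin{proof}
Let $\kappa_t=\gamma(1-(1-\frac1\ell)^t)\in[0,\rho]$. Then $\kappa_0=0$ and $\kappa_{t+1}=(1-\frac1\ell)\kappa_t+\gamma/\ell$.

We show by induction on $t$ that, for every feasible $\bp$, the best solution among $\bp$ and its first $t$ generations of descendants has value at least $f(\bp)+\kappa_tR(\bp)$. This is clear for $t=0$. For the inductive step, apply the hypothesis to the child given by Claim~\ref{cl:child} with $\kappa=\kappa_t$.

At the root, $R(\zero)=\OPT$ and
\[
\kappa_H\ge\rho\Big(1-\frac5\ell\Big)\Big(1-\frac1\ell\Big)\ge\rho-\frac3\ell\ge\rho-\e .
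\]
Algorithm~\ref{alg2} is called at most $(2\ell)^H=2^{O(\ell\log^2\ell)}$ times. Each call makes $O(\ell\log(\ell r))$ passes, and each pass costs $O(n(\ell k\cdot EO+IO))$. Values are requested only after the independence test succeeds, so all of them are at feasible solutions.
\end{proof}

\subsection{Two corollaries for a total size constraint}

The constraint $|\supp(\bp)|\le B$ is the uniform matroid of rank $B$. Theorems~\ref{thm:oracle} and~\ref{thm:det} therefore give the following.

\begin{corollary}
Let $k\ge2$, and consider functions that are $k$-submodular on every set of at most $B$ elements, under the total size constraint $B$. For each fixed $\e>0$, the ratio $\sqrt2-1-\e$ is attained deterministically with $O(nk\log 2B)$ value queries. The ratio $\sqrt2-1+\e$ requires $2^{\Omega(n)}$ queries in the worst case, even with randomization.
\end{corollary}

Since $\psi(\lambda)<\frac12$ for $\lambda<\frac54$, Theorem~\ref{thm:oracle} also shows that the hypothesis must extend well past the budget before the ratio $\frac12$ becomes possible.

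\begin{corollary}\label{cor:horizon}
Fix $k\ge2$ and $1\le\lambda<\frac54$. For functions that are $k$-submodular on every set of at most $\lambda B$ elements, a $\frac12$-approximation under the total size constraint $B$ requires $2^{\Omega(n)}$ value queries in the worst case.
\end{corollary}

\section{Conclusion}\label{sec:con}

Under the hypothesis that its proof uses, the non-monotone guarantee of Niu et al.\ can be raised from $\frac13-\e$ to $\sqrt2-1-\e$. For fixed $\e$ this needs neither randomness nor a larger order of queries, whereas any constant above $\sqrt2-1$ needs exponentially many. For functions that are $k$-submodular everywhere, $\sqrt2-1$ remains the limit of their algorithm under every label rule.

We have not determined the best ratio of arbitrary algorithms for functions that are $k$-submodular everywhere. We also do not know whether $\psi(\lambda)$ is optimal for any $\lambda>1$, or whether the exponential dependence on $1/\e$ in Theorem~\ref{thm:det} is necessary.

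\begin{thebibliography}{99}

\bibitem{Agg} V. Aggarwal, Geometry-dependent approximation for non-monotone $k$-submodular maximization, arXiv:2610.04049, 2026.

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998).

\bibitem{AYZ} D. Avdiukhin, G. Yaroslavtsev, S. Zhou, ``Bring your own greedy''+max: near-optimal $1/2$-approximations for submodular knapsack, arXiv:1910.05646, 2019.

\bibitem{BV} A. Badanidiyuru, J. Vondr\'ak, Fast algorithms for maximizing submodular functions, SODA 2014.

\bibitem{BF} N. Buchbinder, M. Feldman, Extending the extension: deterministic algorithm for non-monotone submodular maximization, STOC 2025.

\bibitem{Chen} S. Chen, A tight oracle threshold for $k$-submodular maximization, arXiv:2610.26677, 2026.

\bibitem{Top2} S. Chen, S. Chen, S. Gao, Z. Jiang, C. Wang, W. Yang, Beyond 1/3-approximation: random greedy for constrained $k$-submodular maximization, arXiv:2609.15677, 2026.

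\bibitem{Feige} U. Feige, A threshold of $\ln n$ for approximating set cover, J. ACM 45 (1998).

\bibitem{FMV} U. Feige, V. S. Mirrokni, J. Vondr\'ak, Maximizing non-monotone submodular functions, SIAM J. Comput. 40 (2011).

\bibitem{GM} C. Greene, T. L. Magnanti, Some abstract pivot algorithms, SIAM J. Appl. Math. 29 (1975).

\bibitem{HK} A. Huber, V. Kolmogorov, Towards minimizing $k$-submodular functions, ISCO 2012.

\bibitem{ITY} S. Iwata, S. Tanigawa, Y. Yoshida, Improved approximation algorithms for $k$-submodular function maximization, SODA 2016.

\bibitem{Nie} G. Nie et al., Size-constrained $k$-submodular maximization in near-linear time, UAI 2023.

\bibitem{Niu} S. Niu, Q. Liu, Y. Zhou, M. Li, Fast algorithms for $k$-submodular maximization subject to a matroid constraint, arXiv:2307.13996, 2023.

\bibitem{OY} N. Ohsaka, Y. Yoshida, Monotone $k$-submodular function maximization with size constraints, NIPS 2015.

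\bibitem{PA} M. Pedramfar, V. Aggarwal, The origin matters: optimal approximation for monotone submodular maximization with feasible queries, arXiv:2612.41940.

\bibitem{Raz} R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998).

\bibitem{Sakaue} S. Sakaue, On maximizing a monotone $k$-submodular function subject to a matroid constraint, Discrete Optim. 23 (2017).

\bibitem{Sch} A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

\bibitem{Sun} Y. Sun, Y. Liu, M. Li, Maximization of $k$-submodular function with a matroid constraint, TAMC 2022.

\bibitem{Von} J. Vondr\'ak, Symmetry and approximability of submodular maximization problems, SIAM J. Comput. 42 (2013).

\bibitem{WWY} Z. Wang, Y. Wang, W. Yang, An analytic 0.48-approximation for non-monotone $k$-submodular maximization under a matroid constraint, arXiv:2610.20140, 2026.

\bibitem{WZ} J. Ward, S. \v{Z}ivn\'y, Maximizing $k$-submodular functions and beyond, ACM Trans. Algorithms 12 (2016).

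\end{thebibliography}

\end{document}
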